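# Sharp Logarithmic Terms in Lower Bounds for Learning with Membership and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few membership and equivalence queries can suffice to learn a concept class of Vapnik-Chervonenkis dimension $d$. Maass and Turán proved the lower bound $d/7$. Auer and Long raised it to $d\log_2(4/3)$, where the constant is optimal. We prove the lower bound $d\log_2(4/3)+\frac12\log_2 d-\frac32$, and we construct classes which attain it up to an additive term $\log_2\log_2 d+O(1)$. The lower bound comes from a counting theorem, analogous to Sauer's lemma, which also covers randomized learners and random counterexamples. We further show that if $d$ is the Littlestone dimension, then the optimal bound is $d\log_2(4/3)+O(1)$. Hence the logarithmic term separates the two dimensions.

**Keywords.** Query learning, lower bounds, VC-dimension, Littlestone dimension, covering codes

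## 1. Introduction

We consider the number of queries which a learner needs in order to identify an unknown *target concept* $C_T$ from a known class $\mathcal C$ of subsets of a finite domain. In the model of Angluin (1988) the learner may ask whether a given element belongs to $C_T$. It may also propose a hypothesis, to which the environment returns a counterexample unless the hypothesis is correct. We write $\text{LC-MEMB}(\mathcal C)$ for the worst-case number of steps of an optimal learner. Throughout the paper $\log$ has base 2, and

$$c_0:=\log(4/3)=0.415\ldots$$

Maass and Turán (1992, Theorem 6.5) proved that $\text{LC-MEMB}(\mathcal C)\ge d/7$ if $\mathcal C$ has Vapnik-Chervonenkis dimension $d$. The proof of their Proposition 6.3 gives classes of dimension at least $d$ which can be learned in $c_0d+O(\log d)$ steps. Auer and Long (1994; 1999) improved the lower bound to $c_0d$, which is the best bound that we are aware of. Their result holds even if $d$ is the Littlestone dimension, which is never smaller than the Vapnik-Chervonenkis dimension.

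Thus the constant $c_0$ cannot be increased, and for both dimensions a gap of order $\log d$ remained. Here we determine the logarithmic term in both cases. Our main result is that

$$\text{LC-MEMB}(\mathcal C)\ \ge\ c_0d+\tfrac12\log d-\tfrac32\qquad\text{if }\ \text{VC-dim}(\mathcal C)\ge d\ge1,$$

and that the coefficient $\frac12$ is best possible. For the Littlestone dimension we show that the bound of Auer and Long is optimal up to an additive constant. So the new lower bound cannot be reached by way of the Littlestone dimension.

It may be helpful to indicate where the difficulty lies. Suppose that a learner never asks more than $m$ membership queries and never receives more than $k$ counterexamples. Then a simple count gives $2^m\sum_{i\le k}\binom di\ge2^d$. This is the sphere-covering argument, known for example from string guessing with advice (Böckenhauer et al., 2014). It says little about the total number of steps, as the two maxima may occur in different runs. We show that on a shattered set the inequality holds for the numbers $m$ and $k$ of a *single* run. For the Littlestone dimension this stronger statement is false.

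The environment in our proof simply returns a random counterexample from the shattered set. Random counterexamples have been studied for learning with equivalence queries by Angluin and Dohrn (2017) and by Braverman, Livni, Mansour, Moran and Nissim (2026).

Sections 2 and 3 contain the definitions, and Section 4 describes some elementary constructions. The lower bounds are proved in Section 5, and their sharpness is the subject of Section 6. Section 7 treats the Littlestone dimension. We summarize the bounds in Section 8 and state open problems in Section 9.

## 2. Learning models

We use the notation of Maass and Turán (1992). A *concept class* is a nonempty family $\mathcal C\subseteq2^X$, where $X$ is finite. Sets are identified with their characteristic vectors. There are three kinds of queries.

- An *equivalence query* presents a hypothesis $H\subseteq X$. The run ends if $H=C_T$. Otherwise the learner receives a *counterexample* from $H\Delta C_T$.
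- A *membership query* asks whether $x\in C_T$, for some $x\in X$.
- A *yes-no question* asks whether $C_T\in\mathcal S$, for some $\mathcal S\subseteq\mathcal C$. Membership queries are a special case.

Each counterexample and each answer to a membership query or a yes-no question counts as one *step*. The final, correct hypothesis is not counted. The complexity of $\mathcal C$ in a model is the least worst-case number of steps of a deterministic learner.

With equivalence queries only, the complexity is denoted by $\text{LC}(\mathcal C)$ if the hypotheses must belong to $\mathcal C$, and by $\text{LC-ARB}(\mathcal C)$ if they are arbitrary. The suffixes MEMB and YN indicate that membership queries, respectively yes-no questions, are allowed in addition. Clearly

$$\text{LC-MEMB}(\mathcal C)\ge\text{LC-ARB-MEMB}(\mathcal C)\ge\text{LC-ARB-YN}(\mathcal C).\tag{1}$$

Our lower bounds are proved for the last of these quantities and our upper bounds for the first.

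## 3. Combinatorial parameters

For $Y\subseteq X$ let $\mathcal C\cap Y:=\{C\cap Y\mid C\in\mathcal C\}$ be the family of *traces* on $Y$. The set $Y$ is *shattered* if $\mathcal C\cap Y=2^Y$. The largest size of a shattered set is $\text{VC-dim}(\mathcal C)$.

Consider a complete binary tree whose inner nodes are labelled by elements of $X$. A concept $C$ determines a path from the root, which takes the direction $C(x)$ at a node labelled $x$. The tree is *shattered* if every leaf is reached by some concept. The largest depth of a shattered tree is the *Littlestone dimension*. It equals $\text{LC-ARB}(\mathcal C)$ and is at least $\text{VC-dim}(\mathcal C)$ (Littlestone, 1988).

**Proposition 3.1.** (Auer & Long, 1994; 1999). For every concept class $\mathcal C$

$$\text{LC-ARB-MEMB}(\mathcal C)\ge c_0\cdot\text{LC-ARB}(\mathcal C).$$

We write $\operatorname{dist}$ for the Hamming distance on $\{0,1\}^n$, and $B(x,r)$ for the ball of radius $r$ around $x$. Its size is $V(n,r):=\sum_{i\le r}\binom ni$. We shall use that

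$$\binom n{i-1}\le\frac12\binom ni\qquad\text{for }1\le i\le\frac{n+1}3.\tag{2}$$

Our bounds are expressed by the functions

$$\Phi(n,q):=\max_{0\le r\le q}2^{q-r}V(n,r),\qquad \psi(d):=\min_{r\ge0}\bigl(d+r-\log V(d,r)\bigr).$$

**Proposition 3.2.** For every $d\ge1$

a) $\psi(d)\ge c_0d+\max\left(0,\ \frac12\log d-\frac32\right)$,

b) $d+r-\log V(d,r)\le c_0d+\frac12\log d+O(1)$ for $r=\lfloor d/3\rfloor$.

**Proof.** Put $b_i:=\binom di(1/3)^i(2/3)^{d-i}$. Then

$$d+r-\log V(d,r)=c_0d-\log\sum_{i\le r}2^{i-r}b_i.$$

The sum is at most $\min(1,2\max_ib_i)$. For $|t|\le\pi$ we have

$$\left|\tfrac23+\tfrac13e^{\mathrm it}\right|^2=1-\tfrac89\sin^2(t/2)\le e^{-8t^2/(9\pi^2)}.$$

Fourier inversion therefore gives

$$b_i\le\frac1{2\pi}\int_{-\infty}^{\infty}e^{-4dt^2/(9\pi^2)}\,\mathrm dt=\frac{3\sqrt\pi}{4\sqrt d}.$$

As $3\sqrt\pi/2<2^{3/2}$, this proves a). For $r=\lfloor d/3\rfloor$ the sum is at least $b_r$, which is $\Omega(d^{-1/2})$ by Stirling's formula. This proves b). □

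## 4. Some elementary constructions

The constructions of this section are variants of those in Maass and Turán (1992, Proposition 6.3 and Lemma 6.4). They indicate which lower bound one should aim for.

By *correction from $c$* we mean the following procedure. The first hypothesis is $c$, and after each counterexample the corresponding coordinate of the hypothesis is flipped. If the target is $x$, then the hypothesis $h$ after $i$ counterexamples satisfies

$$\operatorname{dist}(h,c)=i,\qquad\operatorname{dist}(h,x)=\operatorname{dist}(c,x)-i.\tag{3}$$

In particular $\text{LC}(B(c,r))\le r$.

**Lemma 4.1.** (Tagging Lemma.) Let $\mathcal D_1,\ldots,\mathcal D_\ell$ be concept classes over $Y$, and let $q$ be an integer with $\sum_i2^{\text{LC}(\mathcal D_i)}\le2^q$. Then there is a class $\mathcal C$ over a domain containing $Y$ such that $\mathcal C\cap Y=\bigcup_i\mathcal D_i$ and $\text{LC-MEMB}(\mathcal C)\le q$.

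**Proof.** The numbers $q-\text{LC}(\mathcal D_i)$ satisfy Kraft's inequality, so they are the lengths of the words $w_i$ of a prefix code. Add $q$ new elements to the domain. Extend every concept of $\mathcal D_i$ by writing $w_i$, padded with zeros, on these elements. Let $\mathcal C$ consist of all these extensions. The learner reads $w_i$ with $|w_i|$ membership queries. Then it runs an optimal algorithm for $\mathcal D_i$, extending each hypothesis in the same way. □

**Proposition 4.2.** Let $|Y|=n$ and $q\ge0$. There is a class $\mathcal C$ with $\text{LC-MEMB}(\mathcal C)\le q$ and

$$|\mathcal C\cap Y|\ge(1-1/e)\min(2^n,\Phi(n,q)).$$

If $n\ge3q-1$, then there is such a class with $|\mathcal C\cap Y|=\Phi(n,q)=V(n,q)$.

**Proof.** Choose $r$ attaining the maximum in $\Phi(n,q)$, and take $2^{q-r}$ balls of radius $r$ with independent uniform centers. The expected size of their union is at least $2^n(1-e^{-\Phi(n,q)/2^n})$, which is at least the stated bound. Now apply the Tagging Lemma.

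If $n\ge3q-1$, then (2) implies $2V(n,r-1)\le V(n,r)$ for $1\le r\le q$. So the maximum is attained at $r=q$, and a single ball suffices. □

## 5. Lower bounds in terms of the Vapnik-Chervonenkis dimension

The learners of Section 4 ask all their membership queries at the start. A general learner may decide from the counterexamples how many further questions to ask, and which ones. We show that it nevertheless obeys the same counting bound.

Fix $Y\subseteq X$. The *random environment on $Y$* answers questions truthfully. If a hypothesis $H$ differs from $C_T$ on $Y$, it returns a uniformly random element of $(H\Delta C_T)\cap Y$. Let $M$ and $K$ be the numbers of yes-no questions and of counterexamples which precede the first hypothesis that agrees with $C_T$ on $Y$. If there is no such hypothesis, both are infinite.

**Theorem 5.1.** Let $|Y|=n$, and let $\mathcal D\subseteq\mathcal C$ be a family with pairwise distinct traces on $Y$. Consider any learner, deterministic or randomized, which uses arbitrary hypotheses and yes-no questions. In the random environment on $Y$ we have, for every $t\ge0$,

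$$\sum_{C\in\mathcal D}\Pr\bigl[\,2^M\,V(n,K)\le t\ \big|\ C_T=C\,\bigr]\le t.$$

**Proof.** By conditioning on the random choices of the learner, we may assume that it is deterministic. For a finite set $S$ of pairs of nonnegative integers put

$$F(u,S):=\max_{(m,k)\in S}2^mV(u,k),\qquad F(u,\emptyset):=0.$$

**Lemma 5.2.** Let $U\subseteq Y$ and $u=|U|$. Let $\mathcal E$ be a family of concepts which agree with each other on $Y\setminus U$ and have distinct traces on $U$. For a deterministic learner, let $s(C)$ be the probability that $(M,K)\in S$ when the target is $C$. Then

$$\sum_{C\in\mathcal E}s(C)\le F(u,S).$$

**Proof.** The claim is trivial if $S$ or $\mathcal E$ is empty. Otherwise $F(u,S)\ge1$, which settles the case $u=0$. Let $u\ge1$. We use induction on the largest value of $m+k$ in $S$, and we distinguish two cases according to the first query.

I. *The first query is a yes-no question.* Let $S':=\{(m-1,k)\mid(m,k)\in S,\ m\ge1\}$. The answer splits $\mathcal E$ into two parts. Apply the induction hypothesis to each part, with the corresponding continuation of the learner. This bounds the sum by $2F(u,S')\le F(u,S)$.

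II. *The first query is a hypothesis $H$.* Let $S':=\{(m,k-1)\mid(m,k)\in S,\ k\ge1\}$. If $S'$ is empty, then $s(C)>0$ only if $C$ agrees with $H$ on $Y$, and the sum is at most 1. Otherwise choose $(m,r)\in S$ with $r\ge1$ such that

$$F(u-1,S')=2^mV(u-1,r-1),$$

and put

$$W:=u\,V(u-1,r-1)=\sum_{i\le r}i\binom ui.$$

Let $w(C):=|(H\Delta C)\cap U|$. Let $j$ be the number of elements of $Y\setminus U$ on which $H$ differs from the concepts in $\mathcal E$. For $y\in(H\Delta C)\cap Y$, let $s_y(C)$ be the probability that $(M,K)\in S$, given that the target is $C$ and the first counterexample is $y$. As the counterexample is uniform,

$$(w(C)+j)\,s(C)=\sum_{y\in(H\Delta C)\cap Y}s_y(C).$$

This also holds if $w(C)+j=0$.

We sum this identity over $C$ and collect the terms belonging to each $y$. To these we apply the induction hypothesis, with $S'$ and the continuation of the learner after $y$. If $y\in U$, the concepts concerned also agree on $y$, so they contribute at most $F(u-1,S')$. Each of the $j$ possible elements $y\notin U$ contributes at most $F(u,S')\le F(u,S)$. Hence

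$$\sum_{C\in\mathcal E}(w(C)+j)\,s(C)\le2^mW+jF(u,S).\tag{4}$$

On the other hand, at most $\binom ui$ concepts of $\mathcal E$ have $w(C)=i$. Since $0\le s(C)\le1$, it follows that

$$\sum_{C\in\mathcal E}(r-w(C))\,s(C)\le\sum_{i\le r}(r-i)\binom ui=rV(u,r)-W\le2^m\bigl(rV(u,r)-W\bigr).\tag{5}$$

The last inequality holds because $rV(u,r)-W\ge0$. Adding (4) and (5) gives

$$(r+j)\sum_{C\in\mathcal E}s(C)\le r\,2^mV(u,r)+jF(u,S)\le(r+j)F(u,S).$$

As $r\ge1$, the lemma follows. □

We return to Theorem 5.1. It is trivial for $t\ge2^n$. For $t<2^n$ the set $S:=\{(m,k)\mid2^mV(n,k)\le t\}$ is finite, and $F(n,S)\le t$. Lemma 5.2 with $U=Y$ and $\mathcal E=\mathcal D$ completes the proof. □

The first consequence is an analogue of the lemma of Sauer (1972).

**Corollary 5.3.** Let $|Y|=n$. Every deterministic learner for $\mathcal C$ has a run whose numbers $m$ of questions and $k$ of counterexamples satisfy $2^mV(n,k)\ge|\mathcal C\cap Y|$. In particular, if $\text{LC-ARB-YN}(\mathcal C)\le q$, then

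$$|\mathcal C\cap Y|\le\Phi(n,q).$$

**Proof.** Let $\mathcal D$ contain one concept for each trace. If there were no such run, then for $t=|\mathcal D|-1$ all probabilities in Theorem 5.1 would equal 1, which is impossible. □

By Proposition 4.2, the bound $\min(2^n,\Phi(n,q))$ is sharp up to the factor $1-1/e$ for all $n$ and $q$, and it is exact for $n\ge3q-1$. Applying the results above to a shattered set, we obtain the main theorem.

**Theorem 5.4.** Let $\text{VC-dim}(\mathcal C)\ge d\ge1$.

a) We have

$$\text{LC-MEMB}(\mathcal C)\ \ge\ \text{LC-ARB-YN}(\mathcal C)\ \ge\ \psi(d)\ \ge\ c_0d+\tfrac12\log d-\tfrac32.$$

b) Let $Y$ be a shattered set of size $d$, and let $\mathcal D\subseteq\mathcal C$ contain one concept for each trace on $Y$. Draw the target uniformly from $\mathcal D$ and use the random environment on $Y$. Then every randomized learner finishes within $q$ steps with probability at most $2^{q-\psi(d)}$. Its expected number of steps is at least $\psi(d)-\log e$.

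**Proof.** We begin with b). By the definition of $\psi$ we have $V(d,k)\le2^{d+k-\psi(d)}$ for every $k$. If the learner finishes within $q$ steps, then $M+K\le q$, and so

$$2^MV(d,K)\le2^{d+q-\psi(d)}.$$

Since $|\mathcal D|=2^d$, Theorem 5.1 bounds the probability of this event by $2^{q-\psi(d)}$. This holds for every real $q$. Hence the expected number of steps is at least $\psi(d)-\int_0^\infty2^{-t}\,\mathrm dt=\psi(d)-\log e$.

If a learner always finishes within $q$ steps, then b) gives $q\ge\psi(d)$. Together with (1) and Proposition 3.2 a), this proves a). □

By Proposition 3.2 a), the bound $\psi(d)$ is at least $c_0d$ for small $d$ as well.

## 6. Sharpness of the logarithmic term

A covering of $\{0,1\}^d$ by random balls of radius $\lfloor d/3\rfloor$ needs about $d$ times as many balls as the volume bound requires. In the Tagging Lemma this leads to the term $\frac32\log d$. To obtain $\frac12\log d$ we use only $O(\log d)$ times the volume bound and leave some points uncovered. We then show that these points form well separated clusters, which can be learned with fewer counterexamples. The clusters are organized in a hierarchy of scales. This way of handling rare random defects goes back to Gács (1986).

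**Theorem 6.1.** For every $d\ge2$ there is a class $\mathcal C_d$ with $\text{VC-dim}(\mathcal C_d)\ge d$ and

$$\text{LC-MEMB}(\mathcal C_d)\le c_0d+\tfrac12\log d+\log\log d+O(1).$$

**Proof.** We may assume that $d$ is large. All points and balls below lie in $\{0,1\}^d$. Put $r:=\lfloor d/3\rfloor$ and $V:=V(d,r)$.

**Lemma 6.2.** If $\operatorname{dist}(y,y')=t$, then $|B(y,r)\cap B(y',r)|\le4\cdot2^{-t/12}\,V$.

**Proof.** We may take $y=\emptyset$ and $y'=T$, where $|T|=t$. A set $z$ of size $r-k$ lies in $B(y',r)$ only if $2|z\cap T|+k-t\ge0$. So the indicator of this event is at most $2^{|z\cap T|}\,2^{(k-t)/2}$.

Let $z$ be a uniformly random set of size $r-k$, where $0\le k\le r$. It contains a given set of size $s$ with probability at most $3^{-s}$. As $2^{|z\cap T|}$ counts the subsets of $T$ contained in $z$, its mean is at most $(4/3)^t$. By (2) there are at most $2^{-k}V$ sets of size $r-k$. Hence the intersection has at most

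$$V\,(8/9)^{t/2}\sum_{k\ge0}2^{-k/2}$$

elements. The sum is less than 4, and $(8/9)^6<1/2$. □

Now set

$$\lambda:=42000\ln(d+1),\qquad J:=\lceil\log_{32}d\rceil,\qquad\rho_j:=120\cdot27^j,\qquad p_j:=32^j\lambda/V.$$

For large $d$ we have $p_J\le1$ and $4\rho_J\le r$. For $j=0,\ldots,J$ form a random set $Z_j$ of centers by including each point with probability $p_j$. All choices are independent.

We define sets $W_0,\ldots,W_J$ of exceptional points. Let $W_0$ consist of the points $x$ with $B(x,r)\cap Z_0=\emptyset$. Let $x\in W_{j+1}$ if at least one of the following holds:

(i) $B(x,r)\cap Z_{j+1}=\emptyset$,

(ii) $B(x,26\rho_j)$ contains 32 points of $W_j$ with pairwise distances greater than $3\rho_j$.

**Lemma 6.3.** With positive probability, $W_J=\emptyset$ and $|Z_j|\le2p_j2^d$ for all $j\le J$.

**Proof.** We define recursively certain sets of pairs $(y,i)$, called *$j$-witnesses for $x$*. The definition does not depend on the random choices. The set $\{(x,j)\}$ is a $j$-witness for $x$. If $x_1,\ldots,x_{32}\in B(x,26\rho_j)$ have pairwise distances greater than $3\rho_j$, then a union of $j$-witnesses for these points, one for each, is a $(j+1)$-witness for $x$.

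A witness *occurs* if $B(y,r)\cap Z_i=\emptyset$ for each of its pairs $(y,i)$. By induction, if $x\in W_j$, then some $j$-witness for $x$ occurs.

Since $\rho_{j+1}=26\rho_j+\rho_j$, all points of a $j$-witness for $x$ lie in $B(x,\rho_j)$. Consequently, when 32 such witnesses are united, points from different ones have distance greater than $\rho_j$. It follows that the points of a $j$-witness are distinct, and that

$$\sum_{(y,i)}32^i=32^j.$$

In particular a $j$-witness has at most $32^j$ points.

Fix a point $y$ of a witness. At most $32^{l+1}$ other points are joined to $y$ in the passage from level $l$ to level $l+1$, and these have distance greater than $\rho_l$ from $y$. By Lemma 6.2, the balls of radius $r$ around all other points cover at most

$$\sum_{l\ge0}32^{l+1}\cdot4\cdot2^{-10\cdot27^l}\,V\le V/2$$

points of $B(y,r)$. Thus the balls of a witness contain pairwise disjoint sets of size at least $V/2$. A fixed $j$-witness therefore occurs with probability at most

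$$\prod_{(y,i)}e^{-p_iV/2}=e^{-32^j\lambda/2}.$$

Let $n_j$ be the number of $j$-witnesses for a given point. A ball of radius $t$ has at most $(d+1)^t$ points. Hence $n_0=1$ and

$$n_{j+1}\le1+\bigl((d+1)^{26\rho_j}n_j\bigr)^{32}\le\bigl((d+1)^{27\rho_j}n_j\bigr)^{32}.$$

This yields

$$32^{-j}\ln n_j\le\ln(d+1)\sum_{l\ge0}27\rho_l\,32^{-l}=20736\ln(d+1)\le\lambda/2-1.$$

So a given point lies in $W_J$ with probability at most $e^{-32^J}\le e^{-d}$, and $\Pr[W_J\ne\emptyset]\le(2/e)^d$.

Finally, $|Z_j|$ has mean $p_j2^d\ge32^j\lambda$, and its variance is at most its mean. By Chebyshev's inequality, the probability that some $|Z_j|$ exceeds twice its mean is at most $2/\lambda$. The two failure probabilities add up to less than 1. □

Fix sets $Z_j$ as in Lemma 6.3. We cover the cube by classes to which the Tagging Lemma can be applied. The points outside $W_0$ are covered by the balls $B(c,r)$ with $c\in Z_0$. Since $W_J=\emptyset$, every other point lies in $W_j\setminus W_{j+1}$ for some $j<J$.

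Fix $j<J$ and write $\rho=\rho_j$. Let $N_j$ be a maximal subset of $W_j\setminus W_{j+1}$ with pairwise distances greater than $3\rho$. Condition (ii) fails at each $z\in N_j$, so $B(z,26\rho)$ contains at most 31 points of $N_j$. Hence $N_j$ can be colored greedily with 32 colors in such a way that distinct points of the same color have distance greater than $26\rho$. For each $c\in Z_{j+1}$ and each color $a$ put

$$\mathcal D_{j,c,a}:=B(c,r-4\rho)\ \cup\ \bigcup\bigl\{B(z,3\rho)\ \big|\ z\in N_j\text{ has color }a,\ \operatorname{dist}(z,c)\le r+3\rho\bigr\}.$$

These classes cover $W_j\setminus W_{j+1}$. Indeed, a point of this set is within distance $3\rho$ of some $z\in N_j$ by maximality, and it is within distance $r$ of some $c\in Z_{j+1}$ because (i) fails.

**Lemma 6.4.** $\text{LC}(\mathcal D_{j,c,a})\le r-\rho_j+1$.

**Proof.** The learner runs correction from $c$ until it succeeds or has received $r-4\rho+1$ counterexamples. All hypotheses presented lie in $B(c,r-4\rho)$.

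If the learner has not succeeded, then the target $x$ is outside this ball. So $x$ lies in one of the balls $B(z,3\rho)$ of the definition, and $\operatorname{dist}(c,x)\le r+6\rho$. By (3), the last hypothesis $h$ presented satisfies $\operatorname{dist}(h,x)\le10\rho$, and hence $\operatorname{dist}(h,z)\le13\rho$. At most one point of color $a$ is this close to $h$, so the learner knows $z$. Correction from $z$ now finds $x$ with at most $3\rho$ further counterexamples, using hypotheses from $B(z,3\rho)$. □

It remains to sum $2^{\text{LC}(\mathcal D)}$ over all classes $\mathcal D$ of our covering. The sum is at most

$$2^r|Z_0|+\sum_{j<J}32\,|Z_{j+1}|\,2^{r-\rho_j+1}\le\frac{2\lambda\,2^{d+r}}V\Bigl(1+\sum_{j\ge0}2^{5j+11-\rho_j}\Bigr)\le\frac{4\lambda\,2^{d+r}}V.$$

The Tagging Lemma gives a class $\mathcal C_d$ which shatters the $d$ original coordinates and satisfies

$$\text{LC-MEMB}(\mathcal C_d)\le d+r-\log V+\log\lambda+3.$$

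Theorem 6.1 now follows from Proposition 3.2 b). □

## 7. Bounds in terms of the Littlestone dimension

In view of Proposition 3.1 it is natural to ask whether $\text{VC-dim}(\mathcal C)$ can be replaced by $\text{LC-ARB}(\mathcal C)$ in Theorem 5.4. It cannot. In fact no unbounded term can be added to the bound of Auer and Long.

**Theorem 7.1.** For every $d\ge1$ there is a class $\mathcal C$ with $\text{LC-ARB}(\mathcal C)\ge d$ and

$$\text{LC-MEMB}(\mathcal C)\le c_0d+O(1).$$

The construction turns the weighted copies of a learner, which Auer and Long use for their simulation, into concepts. The copies are split evenly, as chips are in liar games (Spencer, 1992; Ellis, Ponomarenko & Yan, 2005). The additional ingredient is that the learner spends surplus steps on membership queries whenever it has received unusually few counterexamples.

**Proof.** Let $n_0$ be an absolute constant, to be chosen below. Put $N:=d+n_0$ and $q:=\lceil c_0N\rceil$. Let $T$ be the complete binary tree of depth $d$. A node at depth $i$ is said to have *height* $N-i$, so the leaves have height $n_0$.

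We send *guessers* down $T$. Each guesser is born at some node and has a fixed integer *budget* $k\ge0$. Guessers are born in groups, which we call *broods*. At the root there is one brood of $2^{q-k_0}$ guessers with budget $k_0:=\lfloor3N/8\rfloor$. The guessers present at an inner node $v$ of height $n$ are treated as follows.

1. All guessers with budget greater than $2n/5$ are dismissed. For every other budget, one guesser is dismissed if the number of guessers with this budget is odd.
2. For each budget, half of the remaining guessers predict 0 and the other half predict 1. Each moves to the child of $v$ which it predicts.
3. If a guesser $g$ with budget $k\ge1$ makes a prediction at $v$, then its brood $(g,v)$ is born at the other child of $v$. This brood consists of $2^{k-1-k'}$ guessers with budget
$$k':=\min\bigl(k-1,\ \lfloor3(n-1)/8\rfloor\bigr).$$

**Lemma 7.2.** If $n_0$ is large enough, then for every $d$ some guesser is present at every leaf.

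**Proof.** By symmetry, the number $a_n(k)$ of guessers with budget $k$ present at a node depends only on the height $n$ of the node. Define the mass

$$\mu_n(k):=a_n(k)\,2^{k-q}(4/3)^{N-n}.$$

Then $\mu_N$ is the unit mass at $k_0$. Of the mass at $k$ which remains after rule 1, two thirds stay at $k$. One third moves to $k'$, or disappears if $k=0$.

Accordingly, consider the Markov chain $\kappa_N,\kappa_{N-1},\ldots,\kappa_{n_0}$ with $\kappa_N=k_0$. At step $n$, with probability $1/3$ independently of the past, an *error* occurs and $\kappa_{n-1}:=\min(\kappa_n-1,\lfloor3(n-1)/8\rfloor)$. Otherwise $\kappa_{n-1}:=\kappa_n$. Apart from the dismissals for parity, the mass evolves as the distribution of this chain, and it is lost only if $\kappa_n\notin[0,2n/5]$ for some $n$.

Since $2^q\ge(4/3)^N$, the dismissals for parity at height $n$ remove mass at most

$$\sum_{0\le k\le2n/5}2^k(3/4)^n\le2\,(0.99)^n.$$

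The transitions never increase the total mass. Therefore

$$\sum_k\mu_{n_0}(k)\ \ge\ \Pr\bigl[0\le\kappa_n\le2n/5\text{ for }n_0\le n\le N\bigr]-\sum_{n>n_0}2\,(0.99)^n.\tag{6}$$

If $\kappa_n>2n/5$, then $N>16n/15$, and no error occurs at any step $s$ with $n<s\le16n/15$. This has probability at most $(2/3)^{\lfloor n/15\rfloor}$.

Suppose next that $\kappa_n<0$ for some $n$. Let $s\ge n$ be the least index with $\kappa_s=\lfloor3s/8\rfloor$. It exists because $N$ has this property. From $s$ down to $n$ each error lowers the chain by exactly one. So more than $3s/8$ errors occur in the steps $n_0+1,\ldots,s$. For fixed $s$ this has probability at most $e^{-s/288}$, by Hoeffding's inequality.

The right-hand side of (6) is thus at least

$$1-\sum_{n\ge n_0}\Bigl((2/3)^{\lfloor n/15\rfloor}+e^{-n/288}+2\,(0.99)^n\Bigr),$$

which is positive for large $n_0$. □

Now we define the concept class. Its domain consists of the inner nodes of $T$ and, for each brood of size $2^t$, of $t$ new *tag elements*. Each member $g$ of the brood receives a different subset $\operatorname{tag}(g)$ of these elements. Let $\operatorname{one}(g)$ be the set of nodes at which $g$ predicts 1. For a guesser $g$ born at the root put

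$$C_g:=\operatorname{tag}(g)\cup\operatorname{one}(g).$$

For a member $g'$ of a brood $(g,v)$ put

$$C_{g'}:=(C_g\,\Delta\,\{v\})\cup\operatorname{tag}(g')\cup\operatorname{one}(g').$$

Let $\mathcal C$ consist of the concepts $C_g$ of all guessers, including those which are dismissed.

Two facts follow by induction over the generations. The path determined by $C_g$ passes through the birthplace of $g$. Moreover, the nodes of $C_g$ in the subtree rooted at this birthplace are exactly those of $\operatorname{one}(g)$. Hence the path of $C_g$ visits every node at which $g$ is present. By Lemma 7.2 the tree $T$ is shattered, so $\text{LC-ARB}(\mathcal C)\ge d$.

Finally we describe the learner. Let the target be $C_{g^*}$. We claim that $k$ further steps suffice once the learner knows a guesser $g$ with budget $k$ which is $g^*$ or an ancestor of $g^*$. The proof is by induction on $k$.

The learner presents $C_g$. If a counterexample is returned, then $g^*$ belongs to or descends from a brood $(g,v)$, and in particular $k\ge1$. The counterexample is one of the following:

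- the node $v$,
- a node in the subtree at the child of $v$ which $g$ did not predict,
- a tag element of $(g,v)$ or of a brood descending from it.

For different nodes $v$ on the path of $g$ these sets of elements are disjoint. So the counterexample reveals $v$. With $k-1-k'$ membership queries to the tag elements of $(g,v)$, the learner finds the member of this brood which is $g^*$ or an ancestor of $g^*$. That member has budget $k'<k$. By induction the number of steps is at most $1+(k-1-k')+k'=k$, as claimed.

At the start the learner uses $q-k_0$ membership queries to read the tag elements of the brood at the root. By the claim, $k_0$ further steps suffice. All its hypotheses belong to $\mathcal C$. Thus $\text{LC-MEMB}(\mathcal C)\le q\le c_0d+c_0n_0+1$. □

## 8. Summary of the bounds

Table 1 lists the bounds for the least value of $\text{LC-MEMB}(\mathcal C)$ among all classes with the given parameter. They hold equally for $\text{LC-ARB-MEMB}(\mathcal C)$.

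*Table 1.* The least complexity of learning with membership and equivalence queries.

| | $\text{VC-dim}(\mathcal C)\ge d$ | $\text{LC-ARB}(\mathcal C)\ge d$ |
|---|---|---|
| Lower bound, Maass and Turán | $d/7$ | $d/\log(1+d)$ |
| Lower bound, Auer and Long | $c_0d$ | $c_0d$ |
| Lower bound, Theorem 5.4 | $c_0d+\frac12\log d-\frac32$ | |
| Upper bound, Theorems 6.1 and 7.1 | $c_0d+\frac12\log d+\log\log d+O(1)$ | $c_0d+O(1)$ |
| Upper bound, Maass and Turán | $c_0d+O(\log d)$ | $c_0d+O(\log d)$ |

## 9. Open problems

For the Vapnik-Chervonenkis dimension our bounds differ by $\log\log d+O(1)$, and we do not know whether the term $\log\log d$ is necessary. By Propositions 3.2 and 4.2 it is not needed if the class only has to realize a $1-1/e$ fraction of the $2^d$ traces. So a better lower bound would have to exploit the remaining traces as well.

The classes of Theorem 6.1 come from a probabilistic argument. It would be of interest to find explicit classes which attain the coefficient $\frac12$ with a computationally efficient learner.
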